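\documentclass[aps,prd,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Abs}{\mathcal{A}}
\newcommand{\Noise}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Free ReLU Kernel Layers and the Positive Adversary Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian inference in a wide neural network is governed by a covariance matrix, which each layer transforms element by element.
Zhao, Pozas-Kerstjens, Rebentrost and Wittek proposed to carry out this recursion on a covariance matrix stored as a quantum state.
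We determine what could be gained, in queries to the input, if the recursion cost nothing.
Give a quantum computer a hypothetical gate that applies one ReLU layer to its density matrix, with no limit on workspace or on the number of gates.
We prove that the bounded-error query complexity of every function, partial or total, is then within a constant factor of Ambainis's positive-weight adversary bound.
For two-valued functions the constant does not depend on the error probability.
No operation that never lowers fidelity saves more than a further constant factor.
The same characterization holds for every normalized nonlinear activation whose correlation map has slope at most one at its endpoint; with a larger slope, one query suffices for every function.
Our algorithms use a number of layers polynomial in the number of possible inputs, and this is unavoidable: some partial function of $n$ bits takes $\mathcal{O}(1)$ queries with exponentially many ReLU layers, but $\Omega(n/\log n)$ queries with polynomially many.
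\end{abstract}

\maketitle

\section{Introduction}

An infinitely wide neural network with random weights is a Gaussian process, and its depth enters Bayesian inference only through a recursion on covariance matrices~\cite{neal,lee,matthews}.
A covariance matrix of unit trace is also a quantum state.
Zhao, Pozas-Kerstjens, Rebentrost and Wittek~\cite{zhao} built an algorithm for Bayesian deep learning on this coincidence.
They replace the recursion of the rectified linear unit (ReLU) by an element-wise polynomial, and simulate that polynomial as a Hamiltonian by consuming many copies of the initial covariance state.
The cost of element-wise operations has since been studied in several input models~\cite{holmes,rattew,rossi,bhateja}.
The most that a method based on copies could hope for is to turn one copy of a covariance state into one copy of the next, exactly and for free.
Quantum mechanics does not allow this, but the idealization marks a limit for such methods, and we ask where the limit lies.

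The answer comes from quantum query complexity.
Ambainis's adversary bound $\Adv(f)$, now called the positive-weight bound, is a lower bound on the number of queries needed to compute a function $f$~\cite{ambainis,laplante,spalek}.
It is not tight: for the collision problem it is constant, while $\Omega(n^{1/3})$ queries are needed~\cite{aaronsonshi}.
The version with negative weights~\cite{hoyer} characterizes quantum query complexity~\cite{reichardt,lmrss}.
We know of no earlier model of computation characterized by the original version.
A natural candidate is the number of queries needed to make the final states distinguishable in pairs, but Ben-David and Kothari showed that this can be exponentially larger than $\Adv(f)$~\cite{bendavid}.

In this paper we show that a quantum computer with free ReLU layers is such a model.
The layers act on the whole register, workspace is unlimited, and only queries are counted.
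Every function then has bounded-error complexity $\Theta(\Adv(f))$, and for two-valued functions any positive error probability can be reached with $187\,\Adv(f)$ queries (Theorem~\ref{thm:main}).
The known barriers to the positive adversary method thereby become algorithms.
We also classify all other normalized activations (Theorem~\ref{thm:other}).
Finally, we show that for some partial functions the bound can only be attained with exponentially many layers, whatever the size of the workspace (Theorem~\ref{thm:depth}).

Nonlinear quantum gates are usually far more powerful than this~\cite{abrams}.
Bao, Bouland and Jordan observed that beating Grover search requires a map that increases some distances~\cite{bao}, and our adversary lower bound combines this idea with the argument of Laplante and Magniez~\cite{laplante}.
Non-collapsing measurements give another model only moderately stronger than quantum computation, although they do speed up search~\cite{abfl}.
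The closest analogue of our characterization is that of postselection by rational approximation~\cite{mahadev}.
The main contributions here are the algorithms that match the adversary bound, and the lower bound on their depth.

\section{Background}

We need two pieces of background: the covariance recursion (Section~\ref{sub:gp}) and the adversary bound (Section~\ref{sub:adv}).

\subsection{Wide networks and covariance states}
\label{sub:gp}

For an activation $\phi$, the covariance matrices of consecutive layers satisfy
\begin{equation}
K^{l}_{jk}=\sigma_b^2+\sigma_w^2\,\E[\phi(z_j)\phi(z_k)],
\label{eq:recursion}
\end{equation}
where $z$ is a centered Gaussian vector with covariance $K^{l-1}$~\cite{lee}.
Take $\phi(z)=\max(0,z)$, $\sigma_w^2=2$ and $\sigma_b=0$.
Then $K^l=\Phi(K^{l-1})$, where
\begin{equation}
\Phi(\rho)_{jk}=\sqrt{\rho_{jj}\rho_{kk}}\;
\kappa\!\left(\frac{\operatorname{Re}\rho_{jk}}{\sqrt{\rho_{jj}\rho_{kk}}}\right)
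\label{eq:layer}
\end{equation}
and $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$~\cite{cho}.
The entry is zero if $\rho_{jj}\rho_{kk}=0$.
The real part extends the map to complex density matrices.

We call Eq.~\eqref{eq:layer} a \emph{layer}, and allow any \emph{correlation map}
\begin{equation}
\kappa(u)=\sum_{k\ge0}a_ku^k,\qquad a_k\ge0,\qquad\sum_ka_k=1 .
\end{equation}
These are the maps produced by activations of unit Gaussian mean square~\cite{daniely}.
For an activation that is not homogeneous, Eq.~\eqref{eq:layer} describes a layer that standardizes its input and restores the scale afterwards.
The slope
\begin{equation}
\chi=\kappa'(1)=\sum_kka_k\in[0,\infty]
\end{equation}
separates ordered ($\chi<1$) from chaotic ($\chi>1$) networks~\cite{poole}.
The ReLU has $\kappa'(u)=\frac12+\frac1\pi\arcsin u$, so its coefficients are nonnegative, $a_0=1/\pi$ and $\chi=1$.

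We compare states by the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and use its standard properties~\cite{nielsen}.
It is the largest overlap between purifications, it is multiplicative on tensor products, and channels do not lower it.
The angle $\arccos F$ is a metric that bounds the trace distance from above.
Throughout, $\ip{v}{w}$ denotes the \emph{real part} of the inner product, so that every Hilbert space can be treated as a real one.

\subsection{Positive adversary bound}
\label{sub:adv}

Let $f$ be a nonconstant function on a set $X\subseteq\mathbb{Z}_q^n$.
A query to $x\in X$ is the unitary
\[
O_x\ket{i,b,w}=\ket{i,b+x_i,w},\qquad i\in\{0,\dots,n\},\quad b\in\mathbb{Z}_q,
\]
where $x_0=0$ and $w$ labels a workspace of any finite dimension.
Basis vectors with index $i=0$ are unaffected, and we call them idle.
We write $\Pi_i$ for the projector onto index $i$.

We define the positive adversary bound in its minimax form,
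\begin{equation}
\frac1{\Adv(f)}=\max_{p}\;\min_{f(x)\neq f(y)}\;\sum_{i:\,x_i\neq y_i}\sqrt{p_x(i)p_y(i)},
\label{eq:adv}
\end{equation}
where $p$ assigns to each $x\in X$ a probability distribution $p_x$ on $\{1,\dots,n\}$.
Allowing weight on the index $0$ does not change the maximum.
\v{S}palek and Szegedy proved that Eq.~\eqref{eq:adv} agrees with the weighted and spectral forms of the bound~\cite[Theorem 3.1]{spalek}.
The Cauchy--Schwarz inequality and the uniform distribution give $1\le\Adv(f)\le n$.

\section{Quantum computation with free layers}

A \emph{$\kappa$-algorithm} starts in a fixed state, applies a fixed finite sequence of steps, and measures an output register.
Each step is a query, a quantum channel between finite-dimensional registers, or the layer $\Phi$ applied to the density matrix of the whole register.
Intermediate measurements are channels that record their outcome.
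Let $Q^\kappa_\epsilon(f)$ be the least number of queries in a $\kappa$-algorithm that outputs $f(x)$ with probability at least $1-\epsilon$ for every $x\in X$.

The analysis for $\chi\le1$ has three parts.
A single layer never lowers fidelity, which gives the lower bound.
A deep stack of nonlinear layers replaces amplitudes by their absolute values.
Absolute values, alternated with rotations, can then raise the overlaps within a family of nonnegative vectors to those of any other such family.
An algorithm therefore only has to make its overlaps small enough, whereas a unitary algorithm must control their values.

\subsection{Single-layer case}

It is useful to lift a layer to purifications.
For a vector $v$ in a real Hilbert space, put $\Lambda(0)=0$ and
\begin{equation}
\Lambda(v)=\|v\|\bigoplus_{k\ge0}\sqrt{a_k}\left(\frac{v}{\|v\|}\right)^{\otimes k},
\qquad\text{so that}\qquad
\ip{\Lambda(v)}{\Lambda(w)}=\|v\|\|w\|\,\kappa\!\left(\frac{\ip vw}{\|v\|\|w\|}\right).
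\label{eq:feature}
\end{equation}
For $\Psi=\sum_j\ket j\otimes v_j$ define $\widetilde\Phi(\Psi)=\sum_j\ket j\otimes\Lambda(v_j)$, with the new environment complexified.
If $\Psi$ purifies $\rho$, then $\ip{v_j}{v_k}=\operatorname{Re}\rho_{jk}$, so $\widetilde\Phi(\Psi)$ purifies $\Phi(\rho)$.
In particular, $\Phi$ maps states to states.

\begin{lemma}\label{lem:monotone}
Let $\chi\le1$.
The maps $\Lambda$ and $\widetilde\Phi$ preserve norms and never lower $\ip\cdot\cdot$, and hence are $1$-Lipschitz.
For all states, $F(\Phi(\rho),\Phi(\sigma))\ge F(\rho,\sigma)$.
\end{lemma}

\begin{proof}
For $u\in[-1,1]$ we have $1-u^k=(1-u)(1+\dots+u^{k-1})\le k(1-u)$.
Hence $1-\kappa(u)\le\chi(1-u)$ and $\kappa(u)\ge u$.
Together with $\kappa(1)=1$, Eq.~\eqref{eq:feature} gives the claim for $\Lambda$, and summing over $j$ gives it for $\widetilde\Phi$.
For the last statement, apply $\widetilde\Phi$ to purifications whose overlap is $F(\rho,\sigma)$.
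\end{proof}

Call an algorithm \emph{contractive} if its initial state is independent of the input, and no step other than a query lowers the fidelity between its states on any two inputs.
Its steps are otherwise arbitrary.
By Lemma~\ref{lem:monotone}, $\kappa$-algorithms with $\chi\le1$ are contractive.

So is the idealized protocol of Ref.~\cite{zhao}, in which many copies of a covariance state are prepared by queries, passed separately through free ReLU layers, and then consumed by a quantum circuit.
This follows from the multiplicativity of fidelity.
Other values of $\sigma_w$ and $\sigma_b$ are covered too when $\tr K^0$ is independent of the input: after normalization, Eq.~\eqref{eq:recursion} is $\Phi$ followed by mixing with the uniform superposition in a fixed proportion.
Our idealization makes the conversion of states free.
It does not supply $e^{-itK^l}$ as a free gate, and the queries that prepare the copies are counted.

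The next lemma is the argument of Ref.~\cite{laplante}, written for fidelities.

\begin{lemma}\label{lem:weights}
Consider a contractive algorithm with $T\ge1$ queries.
On input $x$, let $\rho^t_x$ be its state just before query $t$, let $\rho_x^{\rm fin}$ be its final state, and put $p_x(i)=\frac1T\sum_{t=1}^T\tr(\Pi_i\rho^t_x)$.
Then
\begin{equation}
1-F(\rho^{\rm fin}_x,\rho^{\rm fin}_y)\le2T\sum_{i:\,x_i\neq y_i}\sqrt{p_x(i)p_y(i)} .
\end{equation}
\end{lemma}

\begin{proof}
Choose purifications $\Psi_x,\Psi_y$ of $\rho^t_x,\rho^t_y$ with overlap $F(\rho^t_x,\rho^t_y)$.
The unitary $O_x^\dagger O_y$ is block diagonal in the index, and is the identity on the blocks with $x_i=y_i$.
Query $t$ therefore lowers the fidelity by at most
\[
2\sum_{i:\,x_i\neq y_i}\|\Pi_i\Psi_x\|\,\|\Pi_i\Psi_y\|
=2\sum_{i:\,x_i\neq y_i}\sqrt{\tr(\Pi_i\rho^t_x)\tr(\Pi_i\rho^t_y)} .
\]
The fidelity starts at $1$ and no other step lowers it.
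Sum over $t$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Multi-layer case}

Correlations in a deep network outside the chaotic phase tend to one~\cite{poole,daniely,hayou}.
For learning this is a defect, but here it supplies a useful gate.
Define
\[
\Abs(\rho)=\ket{\alpha}\bra{\alpha},\qquad\ket\alpha=\sum_j\sqrt{\rho_{jj}}\,\ket j .
\]
On a pure state, $\Abs$ replaces every amplitude by its absolute value.
On a diagonal state it produces a quantum sample in the sense of Aharonov and Ta-Shma~\cite{aharonov}.

\begin{lemma}\label{lem:deep}
Let $\chi\le1$ and let $\kappa$ not be the identity.
Then $a_0>0$, and every state in every dimension satisfies
\[
F\big(\Phi^L(\rho),\Abs(\rho)\big)^2\ge1-\frac1{a_0L}.
\]
In a circuit of channels, queries and $m$ gates $\Abs$, replacing each $\Abs$ by $\mathcal{O}(m^2/(a_0\eta^2))$ layers changes the final state by at most $\eta$ in trace distance.
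\end{lemma}

\begin{proof}
If $a_0=0$, then $\chi\ge1$, with equality only for the identity.
So $a_0>0$.
For $s\in[0,1]$ and $k\ge1$, Bernoulli's inequality gives $(1-s)^k\ge(1-s)(1-(k-1)s)$.
Averaging with the weights $a_k$ and including the term $k=0$,
\[
\kappa(1-s)\ge1-s+(1-\chi)s(1-s)+a_0s^2\ge1-s+a_0s^2 .
\]
Let $\kappa_L$ be the $L$-fold iterate of $\kappa$, and put $s_L=1-\kappa_L(0)$.
Then $s_{L+1}\le s_L(1-a_0s_L)$.
Thus $1/s_{L+1}\ge1/s_L+a_0$ as long as the terms are nonzero, and $s_L\le1/(a_0L)$.

A layer preserves the diagonal, so $\Phi^L$ is the layer with correlation map $\kappa_L$.
Separating the constant term of $\kappa_L$ gives $\Phi^L(\rho)=(1-s_L)\Abs(\rho)+s_L\rho'$ for some state $\rho'$.
Since $\Abs(\rho)$ is pure, the fidelity bound follows.

By Lemma~\ref{lem:monotone} and the triangle inequality, each replacement increases the angle between the modified and the original computation by at most $\arcsin\big((a_0L)^{-1/2}\big)$.
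The other steps do not increase this angle.
\end{proof}

We may therefore design algorithms from real orthogonal matrices, queries and $\Abs$.
We regard these as maps on real vectors, with $\Abs$ acting as $v\mapsto|v|$ coordinate by coordinate.
All three preserve norms and are $1$-Lipschitz, also on vectors that are not normalized.
Errors made at different steps thus add up at worst.

\subsection{Coherent folding operations}

A \emph{folding circuit} is a sequence of orthogonal matrices and gates $\Abs$ that ends with $\Abs$.
It makes no queries, and its output is nonnegative.
It may use extra coordinates, in which case vectors are padded with zeros.

The following lemma is a relative of the recent universality theorems for vector-valued $1$-Lipschitz networks of Goujon~\cite{goujon} and of Murari, Furuya and Sch\"onlieb~\cite{murari}, which address a question of Ref.~\cite{anil}.
Those networks have biases and may discard norm.
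We need a version that does neither, and prove it directly.
Interpolating between two configurations in twice the dimension is a classical device~\cite{bezdek}.

\begin{lemma}\label{lem:fold}
Let $(u_x)_{x\in X}$ and $(v_x)_{x\in X}$ be vectors with nonnegative entries such that $\|u_x\|^2=\|v_x\|^2\le2$ and
\[
\ip{u_x}{u_y}\le\ip{v_x}{v_y}\qquad\text{for all }x,y\in X .
\]
For every $\eta\in(0,1)$ there is a folding circuit with $\mathcal{O}(|X|/\eta^2)$ gates that sends each $u_x$ to within distance $\eta$ of $v_x$.
\end{lemma}

\begin{proof}
Let $G$ and $G+\Delta$ be the Gram matrices of the two families.
The matrix $\Delta$ is symmetric, has zero diagonal, and has entries in $[0,2]$.
Put $\tau=\eta/2$ and $m=\lceil2|X|/\tau^2\rceil$, so that the row sums of $\Delta/m$ are at most $\tau^2$.

We first define small label vectors $\ell_x$.
Order $X$, and reserve two coordinates for each pair $x<y$.
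On these coordinates set
\[
\ell_x=\sqrt{\frac{\Delta_{xy}}{2m}}\,(1,1),\qquad
\ell_y=\sqrt{\frac{\Delta_{xy}}{2m}}\,(1,-1),
\]
and let all other labels vanish.
Give each $\ell_x$ one more coordinate of its own, equal to $(\tau^2-\sum_y\Delta_{xy}/m)^{1/2}$.
The vectors $\ell_x$ have Gram matrix $\tau^2I$, and the vectors $|\ell_x|$ have Gram matrix $\tau^2I+\Delta/m$.

For $s=0,\dots,m$ put
\[
w^s_x=\sqrt{1-s/m}\;u_x\oplus\sqrt{s/m}\;v_x\oplus\ell_x .
\]
This family has Gram matrix $G+s\Delta/m+\tau^2I$.
The first two summands are nonnegative, so $\Abs$ changes only the label.
Hence, for $s<m$, the families $(|w^s_x|)_x$ and $(w^{s+1}_x)_x$ have the same Gram matrix, and one orthogonal matrix takes the first to the second.

Compose these $m$ steps, exchange the first two summands, and apply $\Abs$ once more.
The resulting circuit sends $u_x\oplus0\oplus\ell_x$ exactly to $v_x\oplus0\oplus|\ell_x|$.
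It is $1$-Lipschitz and $\|\ell_x\|=\tau$, so it sends $u_x\oplus0\oplus0$ to within $2\tau$ of $v_x\oplus0\oplus0$.
\end{proof}

The labels appear only in the analysis, and the circuit is never given them.
Belovs and Yolcu use an omitted catalyst in the same way to turn the negative-weight adversary bound into a unitary algorithm~\cite{belovsyolcu}.
The first algorithm below follows their scheme, with Lemma~\ref{lem:fold} allowing inequalities where they need equalities.

\begin{theorem}\label{thm:main}
Let $\kappa$ be the ReLU correlation map, or any correlation map other than the identity with $\chi\le1$.
For every nonconstant function $f$ on $X\subseteq\mathbb{Z}_q^n$ and every $0<\epsilon\le1/3$,
\begin{equation}
\frac{\Adv(f)}{35}\le Q^\kappa_\epsilon(f)\le\left\lceil\frac{5\,\Adv(f)}{\epsilon}\right\rceil .
\end{equation}
If $f$ takes two values, then also $Q^\kappa_\epsilon(f)\le187\,\Adv(f)$.
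The lower bound holds for all contractive algorithms.
For fixed $\kappa$, both upper bounds are attained with a number of layers polynomial in $|X|$, $n$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Write $A=\Adv(f)$.

\emph{Lower bound.}
If $f(x)\neq f(y)$, the answer $f(x)$ has probability at least $2/3$ on $x$ and at most $1/3$ on $y$.
The final fidelity is thus at most $2\sqrt2/3$.
Lemma~\ref{lem:weights} and Eq.~\eqref{eq:adv} give $T\ge\frac12(1-2\sqrt2/3)A\ge A/35$.

\emph{First upper bound.}
Let $p$ be optimal in Eq.~\eqref{eq:adv}, and let $T\ge A$ be an integer.
Choose distinct idle basis vectors $\ket{\rm start}$ and $\ket{{\rm out},z}$, where $z$ ranges over the values of $f$.
For $t=0,\dots,T$ define the nonnegative vectors
\begin{equation}
\xi^t_x=\sqrt{1-\frac tT}\,\ket{\rm start}+\sqrt{\frac tT}\,\ket{{\rm out},f(x)}
+\sqrt{\frac AT}\sum_{i=1}^n\sqrt{p_x(i)}\,\ket{i,0,0}.
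\end{equation}
All have squared norm $1+A/T\le2$.
The vectors $O_x\xi^t_x$ are nonnegative as well, and
\begin{align*}
\ip{O_x\xi^t_x}{O_y\xi^t_y}
&=\ip{\xi^t_x}{\xi^t_y}-\frac AT\sum_{i:\,x_i\neq y_i}\sqrt{p_x(i)p_y(i)}\\
&\le\ip{\xi^t_x}{\xi^t_y}-\frac1T\,\mathbf 1[f(x)\neq f(y)]
=\ip{\xi^{t+1}_x}{\xi^{t+1}_y}.
\end{align*}
By Lemma~\ref{lem:fold}, a folding circuit sends each $O_x\xi^t_x$ to within $\eta/T$ of $\xi^{t+1}_x$.

The algorithm starts from $\ket{\rm start}$, which is at distance $\sqrt{A/T}$ from $\xi^0_x$, and alternates $T$ queries with these circuits.
Its final vector $\omega_x$ satisfies
\begin{equation}
\|\omega_x-\xi^T_x\|\le\sqrt{A/T}+\eta .
\label{eq:final}
\end{equation}
So $\omega_x$ is within $2\sqrt{A/T}+\eta$ of $\ket{{\rm out},f(x)}$, and the error probability is at most the square of this distance.
For $T=\lceil5A/\epsilon\rceil$ and $\eta=\sqrt\epsilon/20$ it is at most $0.9\,\epsilon$.
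Lemma~\ref{lem:deep} replaces the gates $\Abs$ by layers, adding at most $0.1\,\epsilon$.

\emph{Preparing a solution of the minimax problem.}
The error above comes from the omitted last term of $\xi_x^0$.
To remove it, we construct a nearly optimal solution of Eq.~\eqref{eq:adv} that the computer can prepare.
Take the preceding circuit, still with gates $\Abs$, for $T=\lceil16A\rceil$ and $\eta=1/200$.
If $f(x)\neq f(y)$, then $\|\xi^T_x-\xi^T_y\|\ge\sqrt2$, and Eq.~\eqref{eq:final} gives $\|\omega_x-\omega_y\|\ge0.9$.
These are nonnegative unit vectors, so their fidelity is at most $3/5$.

Let $\psi^t_x$ be the actual vector just before query $t$, which is nonnegative.
Define
\[
\bar p_x(i)=\frac1T\sum_{t=1}^T\|\Pi_i\psi^t_x\|^2,\qquad
S_{xy}=\sum_{i:\,x_i=y_i}\sqrt{\bar p_x(i)\bar p_y(i)},\qquad
B_{xy}=\sum_{i:\,x_i\neq y_i}\sqrt{\bar p_x(i)\bar p_y(i)},
\]
where $i$ runs over $0,\dots,n$.
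We have $S_{xy}\le1$.
The circuit is contractive, since $\Abs$ is the layer with $\kappa\equiv1$, so Lemma~\ref{lem:weights} gives
\begin{equation}
B_{xy}\ge\frac1{5T}\qquad\text{whenever }f(x)\neq f(y).
\label{eq:B}
\end{equation}

The history vector $h_x=T^{-1/2}\bigoplus_{t=1}^T\psi^t_x$ can be prepared exactly with $T-1$ queries.
Run the circuit, and just before query $t$ apply a rotation that moves the part $T^{-1/2}\psi^t_x$ of the running vector into a fresh block of idle coordinates.
The stored blocks are fixed by queries and, being nonnegative, by $\Abs$.
We extend the orthogonal matrices of the circuit by the identity on them.
The running vector evolves as before, because all gates commute with multiplication by a positive scalar.
By the Cauchy--Schwarz inequality,
\begin{equation}
\ip{h_x}{h_y}\le S_{xy}+B_{xy}.
\label{eq:history}
\end{equation}

\emph{Second upper bound.}
Let $f$ take values in $\{0,1\}$.
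For $a\in\mathbb{Z}_q$ and $z\in\{0,1\}$, let $\mu(a,z)$ be the uniform superposition of the strings $s\in\{0,1\}^{\mathbb{Z}_q}$ with $s_a=z$.
For $c\in[0,1]$ put $\mu_c(a,z)=\sqrt c\oplus\sqrt{1-c}\,\mu(a,z)$.
These are nonnegative unit vectors with
\[
\ip{\mu_c(a,z)}{\mu_c(a',z')}=
\begin{cases}
1&a=a',\ z=z',\\
c&a=a',\ z\neq z',\\
(1+c)/2&a\neq a'.
\end{cases}
\]
Define the unit vectors
\[
\zeta^c_x=\sum_{i=0}^n\sqrt{\bar p_x(i)}\,\ket{i,0}\otimes\mu_c(x_i,f(x)).
\]
Write $c_{xy}=c$ if $f(x)\neq f(y)$, and $c_{xy}=1$ otherwise.
Then
\begin{equation}
\ip{\zeta^c_x}{\zeta^c_y}=c_{xy}S_{xy}+\frac{1+c}2B_{xy},\qquad
\ip{O_x\zeta^c_x}{O_y\zeta^c_y}=c_{xy}S_{xy}.
\label{eq:zeta}
\end{equation}
Lemma~\ref{lem:fold} now permits three kinds of conversion.
\begin{enumerate}
\item From $h_x$ to $\zeta^1_x$, by Eq.~\eqref{eq:history}.
\item From $O_x\zeta^c_x$ to $\zeta^{c'}_x$, where $c'=c-1/(10T)\ge0$.
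For $f(x)=f(y)$ the required inequality is immediate from Eq.~\eqref{eq:zeta}.
For $f(x)\neq f(y)$ it follows from $(c-c')S_{xy}\le1/(10T)\le B_{xy}/2$, by Eq.~\eqref{eq:B}.
\item From $O_x\zeta^0_x$ to $\ket{{\rm out},f(x)}$, because the overlaps vanish when $f(x)\neq f(y)$ and are at most $1$ otherwise.
\end{enumerate}
Prepare $h_x$, convert it to $\zeta^1_x$, and make one query at each of the $10T+1$ values of $c$ from $1$ down to $0$, converting after each.
The total number of queries is $11T\le187A$.
The only errors are those of the $10T+2$ conversions and of Lemma~\ref{lem:deep}, and these can be made as small as we wish without further queries.

Both algorithms use $\mathcal{O}(n/\epsilon)$ folding circuits, each with accuracy inverse polynomial in $n$ and $1/\epsilon$.
Lemmas~\ref{lem:deep} and~\ref{lem:fold} give the stated number of layers.
\end{proof}

\subsection{Linear and chaotic activations}

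Two cases remain.
The chaotic one rests on amplifying a small nonzero probability, as in the nonlinear algorithms of Abrams and Lloyd~\cite{abrams}.

\begin{theorem}\label{thm:other}
Let $f$ be nonconstant and $0<\epsilon\le1/3$.
If $\kappa$ is the identity, then $Q^\kappa_\epsilon(f)$ is the ordinary quantum query complexity with error $\epsilon$.
If $\chi>1$, then $Q^\kappa_\epsilon(f)=1$.
\end{theorem}

\begin{proof}
For the identity, $\Phi(\rho)=(\rho+\bar\rho)/2$.
The algorithm is then a random mixture of circuits in which some steps conjugate the state.
A conjugation can be moved to the end by conjugating the Kraus operators of all later channels, since queries are real.
There it does not affect the output probabilities.
What remains is an ordinary algorithm with the same number of queries.

Now let $\chi>1$, and put $\gamma(\delta)=(1-\kappa(1-2\delta))/2$.
On $[0,1/2]$ this function is nondecreasing, takes values in $[0,1/2]$, and vanishes at $0$.
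Since $\gamma(\delta)/\delta\to\chi$ as $\delta\to0$, there are $\lambda>1$ and $\delta_0\in(0,1/2]$ with $\gamma(\delta)\ge\lambda\delta$ for $\delta\le\delta_0$.

Consider a diagonal state with masses $M(1-\delta)$ and $M\delta$ on two basis vectors $u$ and $v$.
Apply a Hadamard transformation on their span, one layer, the same Hadamard transformation, and complete dephasing.
This replaces $\delta$ by $\gamma(\delta)$ and leaves $M$ and all other masses unchanged.
Then move a fraction $1-1/\lambda$ of the mass on $v$ to a third basis vector $u'$.
Call the whole operation a \emph{transfer}.

If $\delta=0$, a transfer does nothing.
Suppose instead that $\delta\in[\delta_1,1/2]$ with $0<\delta_1\le\delta_0$.
The new share of $v$ within the pair $u,v$ is
\[
\frac{\gamma(\delta)/\lambda}{1-\gamma(\delta)+\gamma(\delta)/\lambda}\in[\gamma(\delta)/\lambda,\gamma(\delta)]\subseteq[\delta_1,1/2],
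\]
and a fraction at least $(\lambda-1)\delta_1$ of $M$ has moved to $u'$.
Repeated transfers thus move all but an arbitrarily small part of $M$ to $u'$.

List $X$ as $y^1,\dots,y^N$, and take idle basis vectors $u_1,\dots,u_{N+1},v_1,\dots,v_N$.
With one query, prepare the diagonal state with mass $1-\epsilon/2$ on $u_1$ and mass $\epsilon/(2Nn)$ on each record $(k,i,x_i)$, for $1\le k\le N$ and $1\le i\le n$.
Then perform rounds $k=1,\dots,N$.
In round $k$, divide the mass of the records $(k,i,a)$ with $a\neq y^k_i$ equally between $u_k$ and $v_k$, and repeat transfers from this pair to $u_{k+1}$.

If $x\neq y^k$, the share of $v_k$ starts in $[\epsilon/(4Nn),1/2]$.
A number of transfers independent of $x$ then leaves at most $\epsilon/(2N)$ on the pair.
If $x=y^k$, the mass on $u_k$ stays there, and later rounds do not touch it.
That mass is at least $1-\epsilon$, so measuring the state reveals $x$.
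\end{proof}

\subsection{Necessity of exponential depth}

The number of layers in Theorem~\ref{thm:main} can be exponential in $n$.
We now show that this is forced, using a random function on a random code.
The idea is to track how well the state on a codeword correlates with a low-degree polynomial evaluated at a noisy copy of that codeword.
A layer can be applied to the polynomial as well, and this does not lower the correlation.
The noise then lets us cut the degree back at an exponentially small loss.

We use the Fourier expansion on $\{0,1\}^n$~\cite{odonnell}, for functions $g$ with values in a real Hilbert space.
Write $g^{\le r}$ and $g^{>r}$ for the parts of degree at most $r$ and above $r$.
Let $\|g\|_2$ and $\|g\|_X$ be the root mean square of $\|g(x)\|$ over the cube and over $X$, respectively.
The noise operator is $(\Noise g)(x)=\E\,g(x')$, where $x'$ is obtained by flipping each bit of $x$ independently with probability $\delta$.
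It multiplies the part of degree $k$ by $(1-2\delta)^k$.

Put $r=\lfloor\beta n\rfloor$ and $D=\sum_{k\le r+1}\binom nk$.
Here $\beta>0$ is an absolute constant, small enough that $D^{18}\le e^{n/16}$ for large $n$.
Note that $D\ge2^r$.

\begin{lemma}\label{lem:code}
Fix $\kappa$ with $\chi\le1$.
For all large $n$ there are a set $X\subseteq\{0,1\}^n$ of size $D^9$ and a function $f:X\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item[(a)] Distinct elements of $X$ differ in at least $n/4$ positions.
\item[(b)] For $z\in\{0,1\}$ and every $g$ of degree at most $r+1$,
\[
\big\|\mathbf 1[f=z]\,g\big\|_X^2\le\Big(\frac12+\frac1D\Big)\|g\|_2^2 .
\]
\item[(c)] For every $\delta=1/(600T)$ with $T\in\{1,\dots,n\}$, and every $g$ of degree at most $r$,
\[
\big\|\Noise(\Lambda\circ g)^{>r}\big\|_X\le3(1-2\delta)^r\|g\|_2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $N=D^9$ points and their values independently and uniformly.
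We show that each property fails with probability tending to zero.

By Hoeffding's inequality, two sampled points are at distance less than $n/4$ with probability at most $e^{-n/8}$.
Since $N^2\le e^{n/16}$, this gives (a), and in particular the points are distinct.

For (b), it suffices to treat real-valued $g$ and then sum over coordinates.
The left side is a quadratic form in the $D$ Fourier coefficients of $g$.
Its matrix has expectation $I/2$, and each entry is an average of $N$ independent variables in $[-1,1]$.
An entry deviates from its mean by more than $D^{-2}$ with probability at most $2e^{-D^5/2}$.
If none does, the matrix has norm at most $1/2+1/D$.

For (c), put $R_g=\Noise(\Lambda\circ g)^{>r}$.
By homogeneity we may assume $\|g\|_2=1$.
The values of $g$ span at most $D$ dimensions, and by Eq.~\eqref{eq:feature} the numbers $\|R_g(x)\|$ depend only on the inner products of these values.
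We may therefore assume that $g$ takes values in $\mathbb{R}^D$.
Then $g$ ranges over the unit sphere of a fixed space of dimension at most $D^2$.

Every function $h$ of degree at most $r$ satisfies $\max_x\|h(x)\|\le\sqrt D\,\|h\|_2$.
Write $R_g=\Noise(\Lambda\circ g)-\Noise(\Lambda\circ g)^{\le r}$.
Since $\Noise$ is an average and $\Lambda$ is $1$-Lipschitz, any $g,g'$ of degree at most $r$ satisfy
\begin{equation}
\max_x\|R_g(x)-R_{g'}(x)\|\le2\sqrt D\,\|g-g'\|_2 .
\label{eq:lip}
\end{equation}
Taking $g'=0$ shows that $\|R_g(x)\|^2\le4D$ on the sphere.
Also $\|R_g\|_2\le(1-2\delta)^r$, because $\Lambda$ preserves norms.
For fixed $g$, Hoeffding's inequality gives
\[
\Pr\big[\|R_g\|_X^2>\|R_g\|_2^2+D^{-2}\big]\le e^{-D^3/8}.
\]
The sphere has a net of mesh $D^{-3/2}/2$ with at most $(1+4D^{3/2})^{D^2}$ points.
Take a union bound over this net and the $n$ values of $\delta$, and use Eq.~\eqref{eq:lip} to pass to the whole sphere.
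With probability tending to one, all $g$ satisfy $\|R_g\|_X\le(1-2\delta)^r+2/D$.
Finally, $1/D\le2^{-r}\le(1-2\delta)^r$.
\end{proof}

\begin{theorem}\label{thm:depth}
There is an absolute constant $c>0$ with the following property.
For every $\kappa$ with $\chi\le1$ and all large $n$, there is a nonconstant partial Boolean function $f$ of $n$ bits with $\Adv(f)\le4$, such that every $\kappa$-algorithm computing $f$ with error $1/3$, using $T\ge1$ queries and $L$ layers, satisfies
\begin{equation}
T+L\ge\frac{e^{cn/T}}{600}.
\label{eq:tradeoff}
\end{equation}
The bound holds for workspaces of any size.
\end{theorem}

\begin{proof}
Take $f$ from Lemma~\ref{lem:code}.
It is nonconstant by (b) with $g=1$.
By (a), uniform distributions in Eq.~\eqref{eq:adv} give $\Adv(f)\le4$.
We will have $c<1$, so Eq.~\eqref{eq:tradeoff} is trivial for $T>n$.
Assume $T\le n$, and put $\delta=1/(600T)$ and $\theta=3(1-2\delta)^r$.
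Summing (b) over $z$ gives
\begin{equation}
\|g\|_X\le\tfrac32\|g\|_2\qquad\text{if }\deg g\le r+1 .
\label{eq:sample}
\end{equation}

Purify the computation by using Stinespring isometries for the channels and $\widetilde\Phi$ for the layers.
At each moment there is a unit vector $\Psi_x$ for every $x\in X$, all in one Hilbert space.
Define
\[
V=\sup\Big\{\E_{x\in X}\ip{\Psi_x}{(\Noise g)(x)}\;:\;\deg g\le r,\ \|g\|_2\le1\Big\},
\]
where $g$ takes values in that space.
Initially $\Psi_x$ is independent of $x$, and a constant $g$ shows that $V\ge1$.
An isometry does not lower $V$, since it can be applied to $g$ too.

\emph{A layer lowers $V$ by at most $\theta$.}
Given an admissible $g$, put $\tilde g=\widetilde\Phi\circ g$.
Lemma~\ref{lem:monotone} gives $\|\tilde g\|_2\le1$ and
\[
\ip{\widetilde\Phi(\Psi_x)}{(\Noise\tilde g)(x)}
=\E_{x'}\ip{\widetilde\Phi(\Psi_x)}{\widetilde\Phi(g(x'))}
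\ge\ip{\Psi_x}{(\Noise g)(x)} .
\]
The function $\tilde g^{\le r}$ is admissible, and using it in place of $\tilde g$ costs at most $\|\Noise\tilde g^{>r}\|_X$ on average.
Write $g=\sum_j\ket j\otimes g_j$ and apply (c) to each component:
\[
\|\Noise\tilde g^{>r}\|_X^2=\sum_j\|\Noise(\Lambda\circ g_j)^{>r}\|_X^2\le\theta^2\sum_j\|g_j\|_2^2\le\theta^2 .
\]

\emph{A query lowers $V$ by at most $3\delta+\theta$.}
Now put $\tilde g(x)=O_xg(x)$ on the whole cube.
This has degree at most $r+1$ and $\|\tilde g\|_2\le1$.
Let $W$ flip the answer bit $b$, so that $O_x^\dagger O_{x'}=I+\sum_{i:\,x_i\neq x_i'}(W-I)\Pi_i$.
Let $\Noise_i$ be the noise operator conditioned on bit $i$ being flipped.
Then
\[
\ip{O_x\Psi_x}{(\Noise\tilde g)(x)}=\ip{\Psi_x}{(\Noise g)(x)}+\delta\ip{\Psi_x}{h(x)},
\qquad h=\sum_{i=1}^n(W-I)\,\Noise_i\Pi_ig .
\]
Each $\Noise_i$ multiplies Fourier coefficients by numbers of modulus at most one, and the summands of $h$ lie in orthogonal subspaces.
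Thus $\deg h\le r$ and $\|h\|_2\le2$.
By Eq.~\eqref{eq:sample}, the term containing $h$ averages to at least $-3\delta$.
By Eq.~\eqref{eq:sample} again, truncating $\tilde g$ to degree $r$ costs at most $\frac32(1-2\delta)^{r+1}\le\theta$.

\emph{At the end, $V\le0.99$.}
Let $P_0$ and $P_1=I-P_0$ project onto the two answers.
Let $g$ be admissible and put $h=\Noise g$.
Applying (b) to $P_0h$ and $P_1h$ gives
\[
\E_{x\in X}\|P_{f(x)}h(x)\|^2\le\frac12+\frac1D,\qquad
\E_{x\in X}\|P_{1-f(x)}h(x)\|^2\le\frac12+\frac1D .
\]
Let $\bar\epsilon\le1/3$ be the error probability averaged over $X$.
Splitting $\Psi_x$ into its correct and incorrect parts, the Cauchy--Schwarz inequality gives
\[
V\le\big(\sqrt{1-\bar\epsilon}+\sqrt{\bar\epsilon}\,\big)\sqrt{\frac12+\frac1D}
\le\Big(\sqrt{\tfrac23}+\sqrt{\tfrac13}\Big)\sqrt{\frac12+\frac1D}\le0.99
\]
for large $n$.

Altogether, $0.01\le3\delta T+(T+L)\theta$.
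Since $3\delta T=0.005$, we obtain $T+L\ge(1-2\delta)^{-r}/600\ge e^{r/(300T)}/600$.
This proves the theorem with $c=\beta/600$.
\end{proof}

For the ReLU, Theorem~\ref{thm:main} computes this function with at most $60$ queries and $|X|^{\mathcal{O}(1)}$ layers.
By Theorem~\ref{thm:depth}, any constant number of queries requires $2^{\Omega(n)}=|X|^{\Omega(1)}$ layers, and polynomially many layers require $\Omega(n/\log n)$ queries.

\section{Examples}

We now evaluate the bound on a prediction task and on some standard problems.
All layers in this section are ReLU layers, and their number is unrestricted.

\subsection{Bayesian prediction}

Free layers do not make Gaussian process regression logarithmic in general.
Let all $n$ training points coincide with the test point, let the prior and noise variances be $1$, and let the labels $y\in\{0,1\}^n$ be given by the oracle.
At every depth the covariance matrix is the all-ones matrix.
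The posterior mean is $|y|/(n+1)$, where $|y|$ is the Hamming weight, and the posterior standard deviation is $1/\sqrt{n+1}$.

Take $n$ large and even.
An estimate of the mean to within one standard deviation distinguishes $|y|=n/2$ from $|y|=n/2+k$, where $k=\lceil3\sqrt{n+1}\rceil$.
This is approximate counting~\cite{nayak}.
To bound its adversary value, draw $y$ uniformly of weight $n/2$ and switch $k$ random zeros to obtain $y'$.
For any distributions in Eq.~\eqref{eq:adv}, the switched set has expected mass at most $2k/n$ under each of $p_y$ and $p_{y'}$.
Since $\sqrt{pp'}\le(p+p')/2$, we get $\Adv\ge n/(2k)$.
Hence every contractive algorithm that predicts within the posterior's own error bar, with probability $2/3$, makes $\Omega(\sqrt n)$ label queries.
This is consistent with Ref.~\cite{zhao}, whose logarithmic running time is stated for sparse, well-conditioned covariance matrices.

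\subsection{Search, certificates and collisions}

Search and parity have adversary values $\sqrt n$ and $n$, so at constant error the layers save at most a constant factor.
They do help at small error.
Theorem~\ref{thm:main} computes the OR of $n$ bits with $\mathcal{O}(\sqrt n)$ queries and error $2^{-n}$, for which an ordinary quantum computer needs $\Omega(n)$ queries~\cite{buhrman}.

A total Boolean function with certificate complexities $C_0$ and $C_1$ satisfies $\Adv(f)\le\sqrt{C_0C_1}$~\cite[Theorem 3.2]{spalek}.
It can therefore be computed with $\mathcal{O}(\sqrt{C_0C_1})$ queries.
Element distinctness and $k$-sum, for fixed $k$, take $\mathcal{O}(\sqrt n)$ queries.
Without layers they need $\Omega(n^{2/3})$ and $\Omega(n^{k/(k+1)})$ queries over large alphabets~\cite{aaronsonshi,belovsspalek}.
Likewise, if inputs with different values always differ in at least $\nu n$ positions, uniform distributions give $\Adv(f)\le1/\nu$.
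Every such property testing problem takes $\mathcal{O}(1/\nu)$ queries, and the collision problem takes $\mathcal{O}(1)$.

It matters that layers alternate with queries.
Ben-David and Kothari give a partial function $h$ with $\Adv(h)=\mathcal{O}(\log n)$, for which an ordinary algorithm needs $\widetilde\Omega(n^{1/3})$ queries just to make its states on $0$-inputs and $1$-inputs pairwise a constant distance apart~\cite[Theorem 3]{bendavid}.
By Lemma~\ref{lem:monotone}, the same lower bound holds if any number of layers is applied after the last query.
With alternation, $\mathcal{O}(\log n)$ queries suffice.

\section{Conclusions}

We have taken the nonlinear step of quantum Bayesian deep learning~\cite{zhao} to its limit by making it free.
With unlimited workspace and layers, the resulting bounded-error query complexity is the positive adversary bound up to a constant factor.
Every lower bound proved with positive weights therefore survives free ReLU layers, and no asymptotically larger lower bound does.
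The gap between the positive and negative adversary bounds measures the advantage that these layers would bring.

Several questions remain.
We have not optimized the constants, and error reduction at no cost in queries is proved only for two-valued functions.
Theorem~\ref{thm:depth} concerns layers acting on the whole register, and we do not know whether its tradeoff is tight when $T$ grows.
It also shows that polynomially many layers define a weaker model, whose query complexity we have not characterized.

\end{document}
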